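# A Dichotomy for Reinforcement Learning in Only-Costly-Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Only-Costly-Observable MDP (OCOMDP), the agent sees the state only by taking one costly action. We add an adversary who sees some function of the state, and determine when the agent can learn to earn its security level in polynomially many steps. It can if the adversary sees the whole state and the costly action also shows the adversary's current move. It also can if the adversary is blind and all its moves are public. Every other case of the model needs exponentially many steps, even if the adversary confuses only two states. For a fully informed adversary whose moves are never seen, we determine the exponent up to a logarithmic factor.

## Introduction

An OCOMDP describes an agent which normally acts blind. One special action $\alpha$ shows it the current state, at a cost $C$, and may disturb that state. Fox & Tennenholtz (2007) introduced the model together with UR-MAX, an algorithm which needs polynomially many steps, and no resets, to earn nearly as much as the best blind plan. The number of steps is called the *interaction complexity*.

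UR-MAX descends from R-MAX (Brafman & Tennenholtz 2002), which learns a stochastic game against an adversary. We ask whether the adversary can be put back. The combination is typical of inspection: an operator follows a schedule, someone on site works against it, and only a disruptive visit shows what is happening. UR-MAX learns by reproducing the same belief many times, and an adversary can prevent that.

The answer depends on what the adversary sees of the state, and on when the agent sees the adversary's moves. The interaction complexity is as follows.

| Adversary's move is seen | Blind adversary | Any intermediate view | Informed adversary |
|---|---|---|---|
| never | exponential | exponential | exponential |
| only when $\alpha$ is taken | exponential | exponential | **polynomial** |
| always | **polynomial** | exponential | **polynomial** |

Rare snapshots therefore suffice against an adversary who sees everything. If that adversary confuses a single pair of states, the security level may rise, and earning the increase may take exponentially long.

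We also quantify the top right entry. Suppose that $\alpha$ leaves the state unchanged, $C\ge1$, and the agent has four other actions. With $n$ states, horizon $T$ and margin $\epsilon$, the complexity is exponential in $\min\{n,T,C/\epsilon\}$, up to a logarithmic factor in the exponent.

When states are freely observed, none of this difficulty arises. Games can then be learned with monitored moves (Brafman & Tennenholtz 2002; Wei, Hong, & Lu 2017), and even without them (Tian et al. 2021). Later work on costly observations concerns a single agent (Nam, Fleming, & Brunskill 2021; Ryabchenko & Mou 2025). A single agent can also learn any POMDP whose states are disclosed after each episode (Lee et al. 2023), whereas the first row of our table stays exponential under such disclosure. General algorithms for games with imperfect information are polynomial in the number of histories (Kozuno et al. 2021), which here is exponential in $T$.

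The closest work is that of Liu, Szepesvári, & Jin (2022) on weakly revealing partially observable games. They attain the maximin value against an adversary if all its actions and observations are disclosed after each episode, and show that learning can be exponentially hard otherwise. Our bottom left entry is a reset-free relative of their positive result. For an informed adversary, their assumption discloses the whole trajectory of states, while we need one snapshot in a small fraction of the phases. Our lower bounds hold although the learner itself can observe the state exactly at any step. To our knowledge, the classification and the exponent are new.

The next section defines the games. We then describe our algorithm, AUDIT-MAX, and analyze it. The lower bounds follow, then the matching algorithms for unmonitored adversaries, and then some extensions.

## Models

**Definition 1 (OCOSG)** *An Only-Costly-Observable Stochastic Game is a tuple $\langle S,A',B,r,P,C\rangle$ where*

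- *$S$ is a set of $n$ states,*
- *$A'=A\cup\{\alpha\}$ consists of $k\ge2$ ordinary actions and the sensing action $\alpha$,*
- *$B$ is a set of $\ell$ adversary actions,*
- *$r:S\to[0,1]$ gives the rewards,*
- *$P:S\times A'\times B\to\Delta(S)$ is the transition kernel, and*
- *$C\ge0$ is the price of $\alpha$.*

Play starts at $s_0\sim b_0$. At step $i$ the agent chooses $a_i$ and the adversary simultaneously chooses $\beta_i$. Then $s_{i+1}\sim P(s_i,a_i,\beta_i)$. The agent's $T$-step return is

$$\mathbf E\,\frac1T\sum_{i=0}^{T-1}\left(r(s_{i+1})-C\,I_{[a_i=\alpha]}\right).$$

Rewards are not observed. The sensor is *gentle* if $\alpha$ never changes the state.

**Definition 2 (Information)** *If $a_i=\alpha$, the agent observes $s_i$. Under* no monitoring *it observes nothing else. Under* spot monitoring *it also observes $\beta_i$ when $a_i=\alpha$. Under* full monitoring *it observes $\beta_i$ after every step.*

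*The adversary has a* view *$\phi$, which is a function on $S$. Before step $i$ it knows $\phi(s_0),\dots,\phi(s_i)$, all past actions, and all the agent's past observations. It is* informed *if $\phi$ is injective, and* blind *if $\phi$ is constant.*

A player's policy maps what it knows to a distribution over its actions. The agent's coin tosses are private. A *plan* is a $T$-step policy of the agent which never takes $\alpha$. Under full monitoring a plan may react to the adversary's moves. Otherwise it amounts to a random word in $A^T$.

**Definition 3 (Security Level)** *Let $U_P(s,\pi,\nu)$ be the $T$-step return of plan $\pi$ against adversary policy $\nu$ from state $s$. The security level is*

$$V(P)=\max_\pi\min_{s,\nu}U_P(s,\pi,\nu).$$

When $\ell=1$, the minimax theorem turns this into $\min_b\max_\pi U_P(b,\pi)$, the benchmark of UR-MAX.

A learning algorithm is given everything except $P$, along with a margin $0<\epsilon\le1$. It has interaction complexity $\bar T$ if its $\bar T$-step return is at least $V(P)-\epsilon$ for every $P$ and every adversary policy. That policy may depend on $P$ and on the algorithm. No resets are provided, and computation is not restricted.

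## AUDIT-MAX

The algorithm keeps a finite set of candidate kernels. It picks the candidate $Q$ with the highest security level, and follows an optimal plan $\pi_Q$ for it in successive *phases*. A maximal run of phases with the same choice is a *stage*.

To check $Q$, one would like to compare its prediction for a step with the outcome of that step. The prediction needs $s_i$ and $\beta_i$, and observing them replaces the step by $\alpha$. So the two halves of the comparison are measured in different phases. An *early audit* measures the prediction, and a *late audit* measures the outcome. A secret coin chooses between them, so the adversary cannot bias their difference.

Optimistic elimination with a volume potential follows Jiang et al. (2017). Testing a model against value functions follows Sun et al. (2019) and Ayoub et al. (2020). Estimating the two sides of a moment equation from separate samples is familiar from two-sample instrumental variables (Angrist & Krueger 1992).

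Comparisons use *tests* $g^{Q,R}(h,s')\in[-1,1]$. Here $R$ is a second kernel, $h$ is the agent's history within the phase just after a step, and $s'$ is a possible outcome of that step.

*Informed adversary.* Let $W(h,s)$ be the least expected total reward to which the adversary can hold $\pi_Q$, under $Q$, in the rest of the phase. It is $0$ after $T$ steps, and before that

$$W(h,s)=\min_\beta\sum_{a,s'}\pi_Q(a|h)\,Q(s'|s,a,\beta)\left(r(s')+W(h',s')\right).\tag{1}$$

Here $h'$ extends $h$ by $a$, and under full monitoring also by $\beta$. The test ignores $R$:

$$g^{Q,R}(h,s')=\frac{r(s')+W(h,s')}{T}.$$

*Blind adversary, full monitoring.* Let $b^R$ be the belief computed under $R$ from the start of the run. It starts at $b_0$. An ordinary step changes it to $\sum_sb^R(s)R(s,a,\beta)$, and a step in which $\alpha$ shows $s$ changes it to $R(s,\alpha,\beta)$. If $(a,\beta)$ is the last step of $h$, and $b^R$ is the belief just before it, the test is

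$$g^{Q,R}(h,s')=\operatorname{sign}\sum_sb^R(s)\,(Q-R)(s'|s,a,\beta).$$

> **AUDIT-MAX**
>
> **1.** Initialize:
> - Set $p=n^2(k+1)\ell$ and $\gamma=1/\left\lceil\frac{4(T+C+1)}{\epsilon T}\right\rceil$.
> - For a positive integer $Y$, define $N=Y/\gamma$ and $\delta=\frac{\epsilon}{44NT^2}$. Let $\mathcal Q$ be the set of kernels whose entries are multiples of $1/\lceil n/\delta\rceil$. Define $L=\ln\frac{8|\mathcal Q|^2}{\epsilon}$, $\Gamma=6\sqrt{YL}$ and $D=\lfloor p\log_2(1+nY^2)\rfloor+1$.
> - Fix the least $Y$ with $Y\ge(336T/\epsilon)^2D^3L$.
> - Make every kernel in $\mathcal Q$ a candidate. Begin a stage with a candidate $Q$ maximizing $V(Q)$.
>
> **2.** In each phase $j=1,\dots,N$, define scores $Z_j(Q',R)$ for all $Q',R\in\mathcal Q$:
>
> **2.1.** With probability $1-\gamma$, follow $\pi_Q$ for $T$ steps and set all scores to $0$.
>
> **2.2.** Otherwise draw $i$ uniformly from $\{0,\dots,T-1\}$, and choose one of two audits by a fair coin.
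> - *Early.* Follow $\pi_Q$ for $i$ steps. Draw its next action $a_i$, but take $\alpha$ instead, and observe $s_i,\beta_i$. With $h$ the history which $a_i$ would have produced, set $Z_j(Q',R)=\sum_{s'}Q'(s'|s_i,a_i,\beta_i)\,g^{Q,R}(h,s')$.
> - *Late.* Follow $\pi_Q$ for $i+1$ steps, producing $h$. Take $\alpha$, observe $s_{i+1}$, and set $Z_j(Q',R)=-g^{Q,R}(h,s_{i+1})$.
>
> Fill the phase to $T+1$ steps with ordinary actions.
>
> **2.3.** Let $Z$ be the sum of the scores over the current stage. If $Z(Q,R)\ge5\sqrt D\,\Gamma$ for some $R$, fix one such $R$ and *complete* the stage:
> - Remove every candidate $Q'$ with $|Z(Q',R)|>2\Gamma$. If none remains, restore all of $\mathcal Q$.
> - Begin a new stage with a candidate $Q$ maximizing $V(Q)$.

## Analysis

**Theorem 4 (AUDIT-MAX Correctness)** *Suppose that the adversary is informed and monitoring is spot or full, or that the adversary is blind and monitoring is full. Then AUDIT-MAX has interaction complexity*

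$$\bar T=NT=\tilde O\left(\frac{(n^2k\ell)^4\,T^2\,(T+C)}{\epsilon^3}\right).$$

The size of $\bar T$ follows from line 1, because $D$ and $L$ are at most $p$ times logarithmic factors. For the return, we show that a disappointing phase has a positive expected score on one particular test, and that few stages are completed.

Write $Q_j$ for the candidate used in phase $j$. Let $\mathbf E_j$ denote expectation over an *unaudited* run of that phase, given the agent's history and coins before it. Let $U_j\in[0,1]$ be the return of that run. Steps are numbered from the start of the phase, and $h_i$ is the history after $i$ steps.

Fix $P^\circ\in\mathcal Q$ whose rows are within $\delta$ of those of $P$ in $L_1$. Coupling the two kernels for $T$ steps gives

$$V(P^\circ)\ge V(P)-T\delta.\tag{2}$$

We regard kernels as vectors in $\mathbb R^p$, and define $X_j(R)\in\mathbb R^p$ by

$$X_j(R)(s,a,\beta,s')=\frac1T\sum_{i=0}^{T-1}\mathbf E_j\left[I_{[(s_i,a_i,\beta_i)=(s,a,\beta)]}\;g^{Q_j,R}(h_{i+1},s')\right].$$

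Since tests are bounded by $1$, we have $\|X_j(R)\|_2\le\sqrt n$ and $|\langle P^\circ-P,X_j(R)\rangle|\le\delta$.

**Lemma 5 (Unbiased Audits)** *Given the agent's history and coins before phase $j$, the expectation of $Z_j(Q',R)$ is $\frac\gamma2\langle Q'-P,X_j(R)\rangle$.*

**Proof** The audit is chosen by fresh private coins, which have no effect on the play until $\alpha$ is taken. The adversary's move in that step is simultaneous. So in an early audit, $(h_i,s_i,a_i,\beta_i)$ is distributed as in an unaudited run. Averaged over $i$, the score has mean $\langle Q',X_j(R)\rangle$.

In a late audit, $(h_{i+1},s_{i+1})$ is distributed as in an unaudited run. Given $h_{i+1},s_i,a_i,\beta_i$, the state $s_{i+1}$ has law $P(s_i,a_i,\beta_i)$. So the score has mean $-\langle P,X_j(R)\rangle$. Each kind of audit has probability $\gamma/2$. ■

We say that the algorithm *fails* if, for some $Q',R$ and some interval of phases, the sum of $Z_j(Q',R)$ differs from the sum of these conditional expectations by more than $\Gamma$.

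**Lemma 6 (Failure)** *The probability of failure is at most $\epsilon/4$.*

**Proof** We use the inequality of Freedman (1975). Consider a martingale which starts at $0$, has increments bounded by $2$, and has total conditional variance at most $Y$. It ever leaves $[-x,x]$ with probability at most $2\exp\left(-\frac{x^2}{2Y+4x/3}\right)$.

A score lies in $[-1,1]$ and is nonzero with probability at most $\gamma$, so the centered partial sums satisfy these conditions. For $x=\Gamma/2=3\sqrt{YL}\le3Y$ the bound is at most $2e^{-L}$. Take a union over $Q',R$, and write each interval sum as a difference of two partial sums. ■

**Lemma 7 (Witness)** *In every phase,*

$$V(Q_j)-U_j\le T\,\langle Q_j-P,X_j(P^\circ)\rangle+10NT^2\delta.$$

**Proof** Write $Q=Q_j$, and first let the adversary be informed. Then $W(h_0,s)\ge TV(Q)$ for every $s$. Given $h_i$, the action $a_i$ is independent of $(s_i,\beta_i)$. So whatever the adversary does, (1) gives

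$$\mathbf E_jW(h_i,s_i)\le\mathbf E_j\sum_{s'}Q(s'|s_i,a_i,\beta_i)\left(r(s')+W(h_{i+1},s')\right).\tag{3}$$

With $P$ in place of $Q$, the right side would be $\mathbf E_j[r(s_{i+1})+W(h_{i+1},s_{i+1})]$. Summing over $i$ therefore yields

$$TV(Q)\le TU_j+\sum_{i=0}^{T-1}\mathbf E_j\sum_{s'}(Q-P)(s'|s_i,a_i,\beta_i)\left(r(s')+W(h_{i+1},s')\right).\tag{4}$$

The last sum equals $T^2\langle Q-P,X_j(P^\circ)\rangle$, which proves this case.

Now let the adversary be blind and fully monitored. It knows only the agent's observable history, so given the past it follows a fixed blind policy $\nu$ in the unaudited phase. Let $W(h,s)$ now be the expected remaining reward of $\pi_Q$ against $\nu$ under $Q$. Again $W(h_0,s)\ge TV(Q)$, and (3) holds with equality. Hence (4) holds.

Given the observable history, neither player's move depends on the state. So the conditional law of $s_i$ given $h_{i+1}$ is the belief $b^P$ before step $i$. Put

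$$v_i=\sum_sb^P(s)(Q-P)(s,a_i,\beta_i),\qquad v_i^\circ=\sum_sb^{P^\circ}(s)(Q-P^\circ)(s,a_i,\beta_i).$$

The $i$th term of (4) is at most $T\,\mathbf E_j\|v_i\|_1$.

The distance $\|b^P-b^{P^\circ}\|_1$ grows by at most $\delta$ per step, and there are at most $2NT$ steps. Thus $\|v_i-v_i^\circ\|_1\le4NT\delta+\delta\le5NT\delta$, and

$$\|v_i\|_1\le\langle v_i,\operatorname{sign}v_i^\circ\rangle+10NT\delta.$$

Since $\sum_i\mathbf E_j\langle v_i,\operatorname{sign}v_i^\circ\rangle=T\langle Q-P,X_j(P^\circ)\rangle$, substituting in (4) proves the lemma. ■

**Lemma 8 (Few Stages)** *Without failure, $P^\circ$ is never removed, and fewer than $D$ stages are completed.*

**Proof** In each stage $|Z(P^\circ,R)|\le\Gamma+Y\delta/2\le2\Gamma$, so $P^\circ$ survives.

Suppose that $D$ stages are completed. For stage $e$, let $\theta_e$ be its candidate minus $P$. Let $x_e$ be the sum of $\frac\gamma2X_j(R)$ over its phases, for the $R$ which completed it. By line 2.3 and Lemma 5,

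$$\langle\theta_e,x_e\rangle\ge4\sqrt D\,\Gamma,\qquad|\langle\theta_e,x_f\rangle|\le3\Gamma\quad\text{for }f<e.$$

Let $\Sigma_e=I+\sum_{f<e}x_fx_f^\top$. For $e\le D$ we have $\theta_e^\top\Sigma_e\theta_e\le p+9D\Gamma^2\le10D\Gamma^2$. By Cauchy–Schwarz, $x_e^\top\Sigma_e^{-1}x_e\ge16/10$, so

$$\det\Sigma_{e+1}=(1+x_e^\top\Sigma_e^{-1}x_e)\det\Sigma_e\ge2\det\Sigma_e.$$

On the other hand $\sum_e\|x_e\|_2\le\sqrt n\,Y$. Hence $2^D\le\det\Sigma_{D+1}\le(1+nY^2)^p$, contrary to the choice of $D$. ■

**Proof (Theorem 4: AUDIT-MAX Correctness)** Assume no failure. There are at most $D$ stages. In each, $Z(Q,P^\circ)$ never exceeds $5\sqrt D\,\Gamma+1$, so the corresponding conditional expectations sum to at most $7\sqrt D\,\Gamma$. Therefore

$$\frac TN\sum_j\langle Q_j-P,X_j(P^\circ)\rangle\le\frac{14\,TD^{3/2}\Gamma}{Y}=84\,TD^{3/2}\sqrt{L/Y}\le\frac\epsilon4.$$

Since $P^\circ$ survives, $V(Q_j)\ge V(P^\circ)$. By (2) and Lemma 7, the average $\bar U$ of the $U_j$ is at least

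$$V(P)-\frac\epsilon4-11NT^2\delta=V(P)-\frac\epsilon2.$$

Allowing for failure, Lemma 6 gives $\mathbf E\bar U\ge V(P)-3\epsilon/4$.

An audited phase has nonnegative rewards, costs $C$, and pushes one step past time $NT$. So the return of the first $NT$ steps is at least

$$(1-\gamma)\,\mathbf E\bar U-\gamma\,\frac{C+1}T\ \ge\ \mathbf E\bar U-\frac\epsilon4\ \ge\ V(P)-\epsilon.\qquad■$$

## Lower Bounds

**Theorem 9 (Hardness)** *There is a constant $c>0$ with the following property. Fix any view $\phi$ on $n$ states and any kind of monitoring which together are not covered by Theorem 4. Let $\epsilon\le1/1440$.*

1. *Every learning algorithm has interaction complexity at least $c\,2^{c\min\{n,T\}}$, whatever the value of $C$.*
2. *If the sensor is promised to be gentle, the bound is $c\,2^{c\min\{n,T,C/\epsilon\}}$.*

*The games used have $k=4$. They have $\ell\le n^2$ without monitoring, and $\ell=2$ otherwise.*

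Each game hides a key $z\in\{0,1\}^m$. The adversary uses only part of its power, so that all guesses far from $z$ give identical results. A similar flattening of nearly orthogonal alternatives underlies the lower bounds for misspecified linear models of Du et al. (2020). Here it must be carried out by a player, within the rules of the game and unseen by the sensor.

Our two constructions share a *frame*. Let $m\ge2$, $\lambda=1440\epsilon$ and $A=\{0,1,\#,\rho\}$.

- The action $\rho$ resets every state to the initial state. The action $\alpha$ either does the same or is gentle. A *round* lasts up to and including the next reset.
- The actions $0,1,\#$ are called *letters*. From the initial state, any $40m$ letters lead along a path to the *entry* of a *core*.
- The core is left either for a *dead* state, which letters do not leave, or by a *win*.
- A win enters a path of $m$ states with reward $\lambda$. Letters lead along it to the dead state. All other rewards are $0$.

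The adversary's moves matter only in the core. Both games will have at most $50m$ states. Any further states behave like the dead one.

**Definition 10 (Concealment)** *A family of framed games $G_z$, which differ only in their kernels, together with adversary policies $\nu_z$, is $(\theta_1,\theta_0)$-concealing if the following hold.*

1. *In $G_z$, some word of at most $2m+2$ letters wins from the entry with probability at least $\theta_1$, against every adversary policy.*
2. *The agent's actions in a round determine a set of* exposed *keys, which is at most an $e^{-m/16}$ fraction of all keys. There is a* null environment*, independent of $z$, which for every agent can be coupled with $(G_z,\nu_z)$ as follows: $z$ is first exposed in the same round in both, and all earlier rounds have the same actions, observations and rewards.*
3. *In the null environment, given any past on reaching the entry, the probability of winning with no earlier $\alpha$ in the round is at most $\theta_0$.*

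**Lemma 11 (Search Time)** *Suppose that a family is $(\theta_1,\theta_0)$-concealing, with $\frac{\theta_1}{45}-\frac{\theta_0}{40}\ge\frac1{720}$ and $T\ge2000m$. If the sensor is gentle, suppose also that $C\ge\lambda m$. Then every learning algorithm has $\bar T\ge e^{m/16}/1440$.*

**Proof** A reset, the initial path, the word of condition 1 and the reward path fit in $44m$ steps. A plan can repeat this cycle $\lfloor T/44m\rfloor\ge T/45m$ times. So each $G_z$ has security level at least $\lambda\theta_1/45$.

A round has positive net payoff only if it is won with no earlier $\alpha$, and its payoff is then at most $\lambda m$. At most $\bar T/40m$ rounds reach the entry. So in the null environment the expected number of such wins is at most $\theta_0\bar T/40m$.

Draw $z$ uniformly. The null run is independent of $z$, so it exposes $z$ with probability at most $\bar Te^{-m/16}$. If it does not, the two runs agree. If it does, the real run has average payoff at most $\lambda$. The return averaged over $z$ is therefore at most $\lambda\theta_0/40+\lambda\bar Te^{-m/16}$. It must be at least $\lambda\theta_1/45-\lambda/1440$, which gives the claim. ■

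**Lemma 12 (Echo Game)** *Without monitoring, there is a $(\frac58,\frac12)$-concealing family with $\ell=2m^2$, for every view and either kind of sensor. This holds even if all past states are disclosed to the agent after each round.*

**Proof** In this game $\#$ acts as $0$. From the entry, the agent *announces* $x\in\{0,1\}^m$, plays one filler letter, and then plays $x'\in\{0,1\}^m$.

The core has states $q_1,\dots,q_{m+1}$, with entry $q_1$, and *tokens* $(\sigma,j)$ for $\sigma\in\{0,1\}$ and $1\le j\le m+1$. An adversary action is a triple $(i,\sigma,j)$ with $1\le i,j\le m$.

- At $q_i$, for $i\le m$, the letter $x_i$ leads to $(x_i,m+1)$ with probability $\frac1{2m-i+1}$, and otherwise to $q_{i+1}$.
- At $q_{m+1}$, any letter, together with the adversary action $(i,\sigma,j)$, leads to $(z_i,i)$ with probability $\frac14$ and to $(\sigma,j)$ with probability $\frac34$.
- At $(\sigma,j)$ with $j>1$, any letter leads to $(\sigma,j-1)$.
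- At $(\sigma,1)$, the letter $\sigma$ wins and the other bit leads to the dead state.

Thus each position $i$ of the announcement creates a token with probability $\frac1{2m}$, and that token wins when $x'_i=x_i$. With the remaining probability $\frac12$ the play reaches $q_{m+1}$. A token $(\sigma,i)$ created there wins when $x'_i=\sigma$. Playing $x=x'=z$ wins with probability at least $\frac12+\frac12\cdot\frac14=\frac58$, which is condition 1.

A complete announcement $x$ exposes the keys which differ from it in fewer than $m/4$ positions. By Hoeffding's inequality, their fraction is at most $e^{-m/8}$.

Let $y_x$ be the uniform distribution on the tokens $(1-x_i,i)$, $1\le i\le m$. If $x$ does not expose $z$, the adversary can make the transition from $q_{m+1}$ have law exactly $y_x$. It draws the first component of its action uniformly from $F=\{i:x_i\ne z_i\}$. This puts mass $\frac1{4|F|}\le\frac1m$ on each token $(z_i,i)=(1-x_i,i)$ with $i\in F$. The remainder of $y_x$ is nonnegative and has mass $\frac34$, and the adversary draws $(\sigma,j)$ in proportion to it.

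Let $\nu_z$ do this whenever the filler letter is due and $z$ is not exposed, and act arbitrarily otherwise. It needs only the agent's past actions, so it is available under every view. The null environment uses $y_x$ at $q_{m+1}$ for every $x$. The two sequences of states can be coupled to agree until $z$ is exposed. This gives condition 2, with or without disclosure.

Within a round the agent observes nothing before its first $\alpha$, so until then its letters are independent of the token. In the null environment, position $i$ contributes at most

$$\frac1{2m}I_{[x_i'=x_i]}+\frac1{2m}I_{[x_i'\ne x_i]}=\frac1{2m}$$

to the probability of winning before that time. Summing over $i$ gives condition 3. ■

**Lemma 13 (Guessing Game)** *Let $\phi$ be a view on $n\ge50m$ states which is not injective. Suppose that $\phi$ is not constant or that monitoring is not full. Then there is a $(\frac12,\frac38)$-concealing family with $B=\{0,1\}$, for either kind of sensor.*

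**Proof** Choose two states $e_0,e_1$ from a largest class of $\phi$. Choose two other states $d_0,d_1$, with $\phi(d_0)\ne\phi(d_1)$ if $\phi$ is not constant. This is possible: either the largest class has a third state, or all classes have at most two states and at least three states remain. The other roles are assigned to states arbitrarily.

The core carries a *secret* bit $\omega$.

- At the entry, any letter leads to $d_\omega$. If $\phi$ is not constant, $\omega$ is a fair coin. Otherwise $\omega$ is the adversary's move.
- At $d_\omega$, any letter leads to a state $(1,\omega)$.
- At $(i,\omega)$, for $1\le i\le m$, a bit $\sigma$ leads to a *token* $(i,\sigma,\omega)$ with probability $\frac1{m-i+1}$, and otherwise to $(i+1,\omega)$. The letter $\#$ leads to the dead state.
- Bits leave tokens unchanged. At $(i,\sigma,\omega)$, the letter $\#$ leads to $e_\omega$ if $\sigma\ne z_i$ and the adversary plays $0$. Otherwise it leads to $e_0$ or $e_1$ by a fresh fair coin.
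- At $e_0$ or $e_1$, any letter wins if the adversary's move differs from the subscript. Otherwise it leads to the dead state.

Consider the word $00\,z\,\#\,0$. It reaches $e_0$ or $e_1$ by a fresh coin, and no adversary can tell these states apart. So it wins with probability $\frac12$, which is condition 1.

We now define $\nu_z$. Once $\alpha$ has been taken in a round, the adversary plays $1$ for the rest of that round. From then on, no transition in the round depends on $z$. Before any $\alpha$, it plays $0$, with two exceptions.

The first exception is at the entry, where it plays a fair bit if $\phi$ is constant. So under every view the adversary knows $\omega$, and an agent which has not taken $\alpha$ in the round has no information about it.

The second exception is its *guess*. Call the first $\#$ after the two opening letters of the core the *trigger*. Let $x$ be the bits between the opening letters and the trigger, truncated to at most $m$. Let $j=|x|$. If $j\ge m/2$, let $f$ be the fraction of positions $i\le j$ with $x_i\ne z_i$. The guess is made in the step after the trigger. If $j\ge m/2$ and $f\ge\frac14$, it is $\omega$ with probability $\frac1{4f}$, and a fresh fair bit otherwise. In all other cases it is a fresh fair bit.

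A round exposes $z$ if it has a trigger before any $\alpha$, with $j\ge m/2$ and $f<\frac14$. The fraction of exposed keys is at most $e^{-j/8}\le e^{-m/16}$.

Suppose that the trigger comes before any $\alpha$ and does not expose $z$. So far in the round, the agent has seen nothing which depends on the secret or on the token. Each position $i\le j$ has created the token with probability $1/m$. Given the agent's history, the next state and the guess therefore have the following joint law.

- With probability $1-j/m$, the state is dead and the guess is uniform.
- Otherwise the state is uniform on $\{e_0,e_1\}$. If $j<m/2$, the guess is an independent fair bit. If $j\ge m/2$, the subscript and the guess are both copies of $\omega$ with probability $f\cdot\frac1{4f}=\frac14$, and are independent fair bits otherwise.

This law does not involve $z$, and nothing later in the round involves $z$ or $\omega$. Let the null environment draw the pair afresh from this law whenever the trigger comes before any $\alpha$, and otherwise behave as above. This gives condition 2.

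In the null environment, a win with no earlier $\alpha$ has probability at most $\frac jm\cdot\frac12<\frac14$ if $j<m/2$, and at most $\frac34\cdot\frac12=\frac38$ otherwise. This is condition 3. ■

**Proof (Theorem 9: Hardness)** For part 1, let $\alpha$ be a reset and take $m=\lfloor\min\{n/50,\,T/2000\}\rfloor$. For part 2, let $\alpha$ be gentle and include $C/\lambda$ in the minimum. If $m<2$, the claim is trivial for small $c$.

Otherwise use Lemma 12 if there is no monitoring. All remaining cases satisfy the hypotheses of Lemma 13. The two families have

$$\frac{5/8}{45}-\frac{1/2}{40}=\frac1{720},\qquad\frac{1/2}{45}-\frac{3/8}{40}=\frac1{576},$$

so Lemma 11 applies to both. ■

## Learning Without Monitoring

Against an informed adversary, each of the three terms in the exponent of Theorem 9 has a matching algorithm.

**Theorem 14 (Unmonitored Learning)** *Let the adversary be informed and unmonitored. Each of the following, multiplied by $poly(n,k,T,C,1/\epsilon)$, is an achievable interaction complexity, independently of $\ell$:*

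1. *$(2T/\epsilon)^{O(nk)}$;*
2. *$k^T$;*
3. *$k^{\lceil8(C+1)/\epsilon\rceil}$, if the sensor is gentle.*

**Proof (Part 1)** We audit inequalities in place of kernels. Let $\eta=1/\lceil12T/\epsilon\rceil$. A *claim* is a triple $(\sigma,u,(v_a)_{a\in A})$. Here $\sigma\in\Delta(A)$ has probabilities which are multiples of $\eta/k$, and $u,v_a\in\{0,\eta,\dots,1\}^S$. The claim is *true* if

$$u(s)\le\sum_{a,s'}\sigma(a)P(s'|s,a,\beta)\,v_a(s')\quad\text{for all }s,\beta.$$

The number of claims is $M=(2T/\epsilon)^{O(nk)}$.

A *scheme* assigns a claim $(\sigma_h,u_h,(v_{h,a}))$ to each word $h$ of length less than $T$, so that $v_{h,a}\le r/T+u_{ha}$. Words of length $T$ have $u_h=0$. The scheme's plan plays $\sigma_h$ after $h$. Its *promise* is $\min_su_{h_0}(s)$, where $h_0$ is the empty word.

Some scheme of true claims promises at least $V(P)-\epsilon/4$. To construct it, round each action distribution of an optimal plan, with $L_1$ error at most $\eta$. Working backwards, let $v_{h,a}$ be $r/T+u_{ha}$ rounded down, and let $u_h$ be the largest grid vector which makes the claim true. Compared with recursion (1) for $P$, divided by $T$, each step loses at most $3\eta$.

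The algorithm runs $N=Y/\gamma$ phases, with $\gamma$ and the audits as in AUDIT-MAX, and with $Y$ chosen below. It keeps an account for each claim. An early audit with index $i$ adds $u_{h_i}(s_i)$ to the account of the claim at $h_i$. A late audit subtracts $v_{h_i,a_i}(s_{i+1})$ from that account. Neither needs the adversary's move.

A claim is discarded when its account exceeds $\Gamma=3\sqrt{Y\ln(8M/\epsilon)}$. Each phase uses a scheme of undiscarded claims with the largest promise. Such a scheme exists, since claims with $u=0$ are never discarded.

As in Lemma 5, the expected change in the account of a claim $\kappa$ during phase $j$ is

$$\frac\gamma{2T}\sum_i\mathbf E_j\left[I_{[\kappa\text{ is the claim at }h_i]}\left(u_{h_i}(s_i)-v_{h_i,a_i}(s_{i+1})\right)\right].$$

This is nonpositive for a true claim. By telescoping, its sum over all claims is at least $\frac\gamma{2T}(\text{promise}-U_j)$.

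As in Lemma 6, if $Y\ge\ln(8M/\epsilon)$, then with probability at least $1-\epsilon/4$ every account stays within $\Gamma$ of its accumulated expected change. In that case no true claim is discarded, so every promise is at least $V(P)-\epsilon/4$. No account ever exceeds $\Gamma+1$, so the promises exceed the $U_j$ by at most $2TM(2\Gamma+1)/Y$ on average. This is at most $\epsilon/4$ for some $Y=O\left((TM/\epsilon)^2\ln(M/\epsilon)\right)$. Failure and auditing each cost another $\epsilon/4$, as in Theorem 4. ■

**Proof (Parts 2 and 3)** We use Exp3.P (Auer et al. 2002; see also Cesa-Bianchi & Lugosi 2006). Suppose that there are $J$ arms and $K$ rounds, with payoffs in $[0,1]$ set by an adaptive opponent. With probability at least $1-\xi$, the total payoff of Exp3.P is within $O\left(\sqrt{KJ\ln(KJ/\xi)}+\ln(KJ/\xi)\right)$ of that of the best arm.

For random payoffs, imagine that a payoff is drawn for every arm in each round, and apply Azuma's inequality to each arm. For a suitable $K=\tilde O(J\eta^{-2}\ln\frac1\xi)$ we obtain the following guarantee on a *batch* of $K$ rounds. Except with probability $\xi$, the average payoff is at least the largest average conditional mean of an arm, minus $\eta$.

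We turn rewards into observable payoffs as follows. Let $\gamma=\frac{\epsilon T}{8(T+C+1)}$. A phase calls for $T$ ordinary actions. After each of them, with probability $\gamma/T$, the agent *stops*: it takes $\alpha$ and records the reward of the observed state as the *yield* of the phase. It then fills the phase to one step more than its usual length. A phase which does not stop yields $0$. If $U_j$ is the expected average reward of the $T$ ordinary steps in a run without stopping, the expected yield lies between $\gamma(1-\gamma)U_j$ and $\gamma U_j$.

For part 2, run one batch with arms $A^T$, with yields as payoffs, and with $\eta=\xi=\gamma\epsilon/16$. An optimal plan is a mixture of arms whose expected yield is at least $\gamma(1-\gamma)V(P)$ in every phase. So the average of the $U_j$ has expectation at least $V(P)-\gamma-\epsilon/8$. Stopping reduces the return by at most $\gamma(T+C+1)/T=\epsilon/8$.

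For part 3 we place a bandit at every state, as in the V-learning method of Tian et al. (2021). Let $\tau=\lceil8(C+1)/\epsilon\rceil$. By part 2 we may assume that $\tau<T$. Divide the $T$ ordinary steps into $H\le2T/\tau$ blocks of length at most $\tau$, and take $\alpha$ before each block.

Set $W_{H+1}=0$. Given $W_{t+1}$, let the payoff of block $t$ be the yield if the phase stops in that block, and $W_{t+1}$ of the block's final state otherwise. Let $W_t(s)$ be the minimum, over randomized adversary policies for the block, of the largest expected payoff of a word played from $s$.

The minimizing policies, used in succession, hold the expected yield of every word in $A^T$ to $W_1(s)$. Since $\alpha$ is gentle, they also form a policy of an informed adversary against plans. Hence $W_1(s)\ge\gamma(1-\gamma)V(P)$ for every $s$.

The algorithm keeps estimates $\bar W_t(s)$, initially $1$, with $\bar W_{H+1}=0$. Let $\eta=\gamma\epsilon/32H$. Each pair $(t,s)$ chooses the word for its block by its own copy of Exp3.P, restarted every $K$ visits. Payoffs are computed with $\bar W_{t+1}$. If a batch has average payoff below $\bar W_t(s)-2\eta$, then $\bar W_t(s)$ is lowered by $\eta$ at the end of the phase. There are $N=K\lceil2n/\eta^2\rceil$ phases.

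At most $H(N/K+n)$ batches are begun. So an inverse polynomial $\xi$ makes all their guarantees hold, except with probability $\eta H$. Assume that they hold. We claim that $\bar W\ge W$ throughout.

While this is so, consider a completed batch at $(t,s)$. The uniform mixture of the adversary's block policies in its $K$ visits is again a randomized block policy. So some word has average conditional mean at least $W_t(s)$, and the batch averages at least $W_t(s)-\eta$. The estimate is therefore lowered only if it exceeds $W_t(s)+\eta$, which proves the claim.

Now sum $\bar W_t(s)$ minus the payoff over all visits. Within a phase the sum telescopes to $\bar W_1(s_0)$ minus the yield. Each pair has at most $1/\eta$ batches which lower its estimate, and at most one unfinished batch. Every other batch contributes at most $2\eta$ per visit. The total is thus at most

$$2\eta HN+nHK(1/\eta+1)\le3\eta HN.$$

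Allowing for failure, the expected average yield is at least $\gamma(1-\gamma)V(P)-4\eta H$. So the average of the $U_j$ has expectation at least $V(P)-\epsilon/4$. Over the first $N(T+H)$ steps, the price and time of sensing before blocks reduce the return by at most $(C+1)H/T\le\epsilon/4$. Stopping reduces it by at most $\epsilon/8$. ■

**Corollary 15 (The Exponent)** *Let the adversary be informed and unmonitored, let the sensor be gentle, and let $k=4$, $C\ge1$ and $\epsilon\le1/1440$. Put $\mu=\min\{n,T,C/\epsilon\}$. Up to polynomial factors, the optimal interaction complexity, in the worst case over $\ell$, lies between $2^{\Omega(\mu)}$ and $2^{O(\mu\log(2T/\epsilon))}$. It is $2^{\Theta(\mu)}$ if the minimum is attained by $T$ or by $C/\epsilon$.*

This combines Theorems 9 and 14.

## Discussion

### Plans Which Use the Sensor

Theorem 4 extends to the security level over all $T$-step policies, including those which take $\alpha$. Returns then lie in $[-C,1]$, so the algorithm is run with margin $\epsilon/(C+1)$. Recursion (1) includes the costs, and the first test is divided by $T(C+1)$. In the second test, when the last action is $\alpha$, the belief is replaced by the point mass at the observed state. An early audit still determines the history which the planned action would have produced, so Lemma 5 is unchanged. Each error term grows by a factor of at most $C+1$. The lower bounds also carry over, since the benchmark only rises.

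### The Number of Adversary Actions

With freely observed states, the interaction complexity need not depend on $\ell$ (Tian et al. 2021). Here a power of $\ell$ cannot be replaced by a power of $\log\ell$, even under full monitoring.

To see this, give the adversary of Lemma 12 one action for each $x\in\{0,1\}^m$. At $q_{m+1}$, this action produces $y_x$ if $x$ does not expose $z$, and a uniformly random token $(z_i,i)$ otherwise. Condition 1 still holds. The adversary copies the announcement when the filler is due, and plays a fixed action at other times, so its moves reveal nothing. Lemma 11 gives $\bar T=\Omega(\ell^{1/6})$, with $n,T,C=O(\log\ell)$ and constant $\epsilon$.

### Audits Must Be Unannounced

UR-MAX takes $\alpha$ at predictable times, and AUDIT-MAX does not. Suppose that the adversary were told, before moving, whether $\alpha$ is about to be taken. In the echo game it could then play a fixed action at those steps. Spot monitoring would show nothing new, and the exponential bound would apply to an informed adversary as well.

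### Remaining Gaps

When $n$ attains the minimum in Corollary 15, a factor of $\log(T/\epsilon)$ separates the two exponents. We have not optimized the polynomial in Theorem 4. As with UR-MAX, our guarantees concern interaction only, and the computation is exponential.
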